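# Doubly Logarithmic Convergence of a Homogeneous and Self-Dual Algorithm for Semidefinite Programs of Bounded Complementarity Defect

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a path-following algorithm for the homogeneous and self-dual model, of order $n$, of a semidefinite program (SDP). Suppose the model has a solution $(X^*,S^*)$ such that at most $k$ eigenvalues of $X^*+S^*$ lie below $\xi\le1$. Then, in exact real arithmetic, the algorithm reduces the gap by a factor $\epsilon$ in $n^{O(k^2+1)}(\log(1/\xi)+\log\log(1/\epsilon))$ iterations. No other property of the data enters the bound. Since $k=n$ is allowed, the gap converges Q-superlinearly on every SDP, feasible or not. We deduce that, for each fixed $k$, exact feasibility lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ for block-diagonal SDPs whose blocks of order greater than two become diagonal when $k$ rows and columns in all are deleted.

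**Key words:** Semidefinite programming, interior point algorithms, homogeneity, self-dual, superlinear convergence, strict complementarity, exact feasibility.

## 1 Introduction

We study the pair

$$\begin{array}{llll}(SDP)&\text{minimize}&\langle C,X\rangle&\text{subject to }\ \mathcal AX=b,\ X\succeq0,\\ (SDD)&\text{maximize}&b^Ty&\text{subject to }\ \mathcal A^*y+S=C,\ S\succeq0,\end{array}$$

where the matrices are symmetric and have a common block-diagonal shape. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\log$ for $\log_2$.

For linear programs, Wu, Wu and Ye [22] proved that the homogeneous and self-dual algorithm of Ye, Todd and Mizuno [23] converges quadratically on every instance. Their proof uses a strictly complementary solution, a lower bound $\xi$ on the large variables, and a least-squares estimate whose constant depends on the constraint matrix.

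An SDP need not have a strictly complementary solution. Superlinear convergence has been obtained under combinations of the following hypotheses:

(A1) A strictly complementary solution exists.

(A2) The solution is nondegenerate.

(A3) A power $\mu\mapsto\mu^\rho$ that makes the weighted central paths analytic is supplied, and a uniform regularity condition holds for the predictor.

Kojima, Shida and Shindoh [9] use (A1) and (A2). Luo, Sturm and Zhang [11] use (A1), as does Sim [19] for a homogeneous model of feasibility problems. Basu and Mohammad-Nezhad [3] bound the power that makes the central path analytic. Mohammad-Nezhad, Sampourmahani and Terlaky [14] recently replaced (A1) by (A3). These results describe a final phase of the algorithm, whose start depends on constants of the particular problem.

The start of that phase matters for exact computation. Deciding feasibility of an SDP can require exponentially many digits [17]. Superlinear convergence can deliver them in polynomially many arithmetic operations only if its constants are under control. Let PosSLP be the problem of deciding whether an integer given by an arithmetic circuit is positive [2]. Tarasov and Vyalyi [20] reduced PosSLP to SDP feasibility and asked whether SDP feasibility lies in $\mathrm{NP}^{\mathrm{PosSLP}}$. The problem is known to be polynomial when the order or the number of constraints is fixed [17], and to lie in the counting hierarchy in general [13].

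In this paper we prove a bound that holds from the first iteration (Theorem 7). It depends on the data only through $n$, $\xi$ and the *defect* $k$, the number of eigenvalues of $X^*+S^*$ below $\xi$. Those $k$ eigenvalues may be zero or arbitrarily small, and the constraints may be arbitrarily close to degenerate. For fixed $k$ the work is polynomial in $n$, $\log(1/\xi)$ and $\log\log(1/\epsilon)$. The algorithm is told neither $k$ nor $\xi$, and it retains the bound of $O(\sqrt n\log(1/\epsilon))$ Newton systems.

We then answer the question of [20] for a class defined by sparsity alone (Theorem 9). The class allows any number of linear and second-order cone constraints, together with a fixed number of bordered diagonal matrix inequalities of arbitrary order and fixed border width. We do not settle the question for general SDP.

Two ideas are borrowed. Cutting the central path into long stretches separated by few events goes back to Vavasis and Ye [21], and our case $k=0$ corresponds to the polarized segments of Allamigeon et al. [1]. Controlling an algebraic function on a long annulus through two omitted values is used by Binyamini and Novikov [6].

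## 2 The homogeneous and self-dual model

Let the matrices above have order $n-1$. The model of [23], extended to SDP in [7, 18], minimizes $\theta$ over $X,S\succeq0$ and $\tau,\kappa\ge0$ subject to

$$\begin{aligned}\mathcal AX-b\tau+\bar b\theta&=0,\\ -\mathcal A^*y+C\tau-\bar C\theta&=S,\\ b^Ty-\langle C,X\rangle+\bar z\theta&=\kappa,\\ -\bar b^Ty+\langle\bar C,X\rangle-\bar z\tau&=-n,\end{aligned}\tag{1}$$

where $\bar b=b-\mathcal AI$, $\bar C=C-I$ and $\bar z=\operatorname{tr}C+1$. The point $X=S=I$, $\tau=\kappa=\theta=1$, $y=0$ is feasible. Skew-symmetry gives $\langle X,S\rangle+\tau\kappa=n\theta$. The following facts are standard [7, 18].

**Theorem 1.** *The model has a solution, and every solution has $\theta=0$.*

i. *A solution with $\tau>0$ exists if and only if (SDP) and (SDD) have optimal solutions of equal value. In that case $(X,y,S)/\tau$ is such a pair.*

ii. *If a solution has $\kappa>0$, then (SDP) or (SDD) is infeasible.* □

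## 3 An equivalent LCP problem and the predictor-corrector algorithm

Append $\tau$ to $X$ and $\kappa$ to $S$ as blocks of order one. Let $\mathbb S$ be the resulting space of block-diagonal symmetric matrices of order $n\ge2$. We call an affine set $\mathcal M\subset\mathbb S\times\mathbb S$ a *self-dual LCP* if $(I,I)\in\mathcal M$, $\dim\mathcal M=\dim\mathbb S$, and

$$\langle X-X',S-S'\rangle=0\quad\text{for all }(X,S),(X',S')\in\mathcal M.\tag{2}$$

A *solution* is a positive semidefinite pair in $\mathcal M$ with $\langle X,S\rangle=0$.

The pairs satisfying (1) for some $(y,\theta)$ form a self-dual LCP. Indeed, their directions satisfy $(d_s,0)=M(d_x,d_y)$ with $M$ skew-symmetric, which gives (2). The kernel of $M^T+\operatorname{Diag}(I,0)$ contains only vectors $(0,d_y)$, so the map $(d_x,d_s)\mapsto d_x+d_s$ is onto. It is one-to-one by (2).

A self-dual LCP has a continuous central path $(X(\mu),S(\mu))$, $\mu>0$, consisting of the unique positive definite pairs in $\mathcal M$ with $XS=\mu I$ [10]. By (2),

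$$\operatorname{tr}X(\mu)+\operatorname{tr}S(\mu)=n(1+\mu).\tag{3}$$

A *frame* is a block-diagonal lower triangular matrix with positive diagonal. Let $\operatorname{chol}Y$ be the frame $L$ with $LL^T=Y$. The matrix $L^{-1}dL$ is the lower triangle of $L^{-1}(dY)L^{-T}$ with its diagonal halved. Hence

$$\|\operatorname{chol}Y-\operatorname{chol}Y'\|\le a^{3/2}\|Y-Y'\|\quad\text{if }\ a^{-1}I\preceq Y,Y'\preceq aI.\tag{4}$$

For a frame $g$ and $\mu>0$, put

$$\mathcal M(g,\mu)=\{(g^{-1}Xg^{-T},\ g^TSg/\mu):(X,S)\in\mathcal M\}.$$

This set satisfies (2) and contains $(Y,Y^{-1})$, where $Y=g^{-1}X(\mu)g^{-T}$. The *error* of the frame is $e(g,\mu)=\|Y-I\|$.

By (2) and a dimension count, exactly one $(U,V)\in\mathcal M(g,\mu)$ has $U+V=2I$. Finding it means solving one Newton system of Nesterov-Todd type [15], at a scaling point that need not be feasible, as in [16]. We put $\delta(g,\mu)=\|U-I\|$. The *Newton point* is the pair in $\mathcal M$ corresponding to $(U,V)$. A *corrector step* replaces $g$ by $g\operatorname{chol}U$.

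**Lemma 2.**

i. *If $e=e(g,\mu)\le1/4$, then $\delta\le e+4e^2/3$, and a corrector step gives error at most $2e^2$. Each component of the Newton point lies between one half and twice that of the central point, and its gap lies in $[8n\mu/9,n\mu]$.*

ii. *If $\delta(g,\mu)\le1/10$, then $e(g,\mu)\le1/4$.*

iii. *From a frame of error at most $1/4$ for $\mu$, one of error at most $1/4$ for $\mu/2$ is obtained in $O(\sqrt n)$ corrector steps.*

**Proof.** (i) By (2),

$$\|U-Y\|^2+\|V-Y^{-1}\|^2=\|2I-Y-Y^{-1}\|^2\le(4e^2/3)^2.$$

In particular $U\succeq\frac23I$, so the new error is at most $\frac32\|U-Y\|\le2e^2$. The other claims follow from the same inequality and $\langle U,V\rangle=n-\delta^2$.

(ii) Put $s^2=\operatorname{tr}(Y+Y^{-1}-2I)$. Looking at eigenvalues gives $\|Y-Y^{-1}\|\le s\sqrt{s^2+4}$ and $e\le s(1+s)$. By (2), $s^2=\langle U-I,Y-Y^{-1}\rangle-\delta^2$. Hence $s\le2\delta/\sqrt{1-\delta^2}$, and $e\le1/4$.

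(iii) Let $G=\operatorname{chol}X(\mu)$ and $X((1-\alpha)\mu)=GYG^T$. By (2),

$$\operatorname{tr}Y+(1-\alpha)\operatorname{tr}Y^{-1}=n(2-\alpha).\tag{5}$$

So the quantity $s^2$ for the matrix $Y/\sqrt{1-\alpha}$ is $O(n\alpha^2)$. It follows that $\|Y-I\|\le1/8$ when $\alpha\le c/\sqrt n$, for an absolute $c>0$. Two corrector steps bring the error for $\mu$ to at most $1/32$, and the error for $(1-\alpha)\mu$ is then at most $1/4$. □

Define

$$G(t)=\operatorname{chol}X(2^{-t}),\qquad R(t)=G(t)^{-1}G(t+1).$$

Equation (5) with $\alpha=1/2$ gives

$$\|R(t)\|_2\le2\sqrt n,\qquad\|R(t)^{-1}\|_2\le2\sqrt n.\tag{6}$$

The predictor measures this ratio once and raises it to a power. Let $\eta_\Delta=(24n)^{-\Delta-2}$.

**Algorithm.** The target is $\epsilon=2^{-J}$, where $J\ge2$ is an integer or $\infty$. Start with $j=0$ and $g=I$. While $j<J$, perform the following iteration.

1. By Lemma 2(iii), compute a frame $h$ of error at most $1/4$ for $2^{-j-1}$. Accept $(1,h)$.
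2. For $\Delta=2,4,8,\dots$ with $\Delta\le\min\{j,J-j\}$, apply corrector steps to $g$ and $h$ until Lemma 2(i) guarantees errors at most $\eta_\Delta/2$, and form
$$\hat g=g\,(g^{-1}h)^\Delta.$$
If $\delta(\hat g,2^{-j-\Delta})\le1/10$, accept $(\Delta,\hat g)$. Otherwise leave the loop.
3. With the last accepted pair $(\Delta,\hat g)$, set $j:=j+\Delta$ and $g:=\hat g$. The new iterate is the Newton point of $(g,2^{-j})$.

By Lemma 2, $e(g,2^{-j})\le1/4$ throughout. An iteration that advances by $\Delta$ uses $O(\sqrt n+\log\Delta)$ Newton systems and $O(1+\log^2\Delta)$ further matrix operations.

**Lemma 3.** *The trial $\Delta$ is accepted if $\|R(i)-R(j)\|_2\le\eta_\Delta$ for all integers $j\le i<j+\Delta$.*

**Proof.** Write $\eta=\eta_\Delta$ and $a=2\sqrt n$. By (4), $g=G(j)(I+E)$ and $h=G(j+1)(I+E')$ with $\|E\|_2,\|E'\|_2\le\eta$. By (6), $\tilde R=g^{-1}h$ satisfies $\|\tilde R-R(i)\|_2\le4a\eta$ and $\|\tilde R\|_2\le2a$. Telescoping gives

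$$\|(I+E)\tilde R^\Delta-R(j)\cdots R(j+\Delta-1)\|_2\le(1+2\Delta)(2a)^\Delta\eta.$$

Multiplying by the inverse of the product gives

$$\|G(j+\Delta)^{-1}\hat g-I\|_2\le(24n)^\Delta\eta=(24n)^{-2}.$$

Thus $\hat g$ has error at most $1/20$, and $\delta\le1/10$ by Lemma 2(i). □

## 4 Analysis of convergence

Fix a positive semidefinite pair $(X^*,S^*)\in\mathcal M$, a number $0<\xi\le1$, and orthogonal projectors $P_B,P_T,P_N\in\mathbb S$ with sum $I$, such that

$$\langle X^*,S^*\rangle\le n\epsilon,\qquad X^*\succeq\xi P_B,\qquad S^*\succeq\xi P_N.\tag{7}$$

Let $q=\dim(P_T\mathbb SP_T)$. If $(X^*,S^*)$ is a solution and at most $k$ eigenvalues of $X^*+S^*$ are below $\xi$, then spectral projectors satisfy (7) with $q\le k(k+1)/2$. The choice $P_T=I$, $\xi=1$ is always available.

Subscripts denote blocks with respect to $B,T,N$. For $\epsilon\le\mu\le1$, relation (2) gives

$$\langle X(\mu),S^*\rangle+\langle X^*,S(\mu)\rangle=n\mu+\langle X^*,S^*\rangle\le2n\mu.\tag{8}$$

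With $\beta=2n/\xi$, we obtain from (3) and (8) that on the path

$$\operatorname{tr}X_{BB}+\operatorname{tr}S_{NN}\le2n,\qquad\operatorname{tr}X_{NN}+\operatorname{tr}S_{BB}\le\beta\mu.\tag{9}$$

We shall show that $R(t)$ is almost constant away from a few values of $t$. The central path is algebraic, but its degree is too large to be useful. We therefore construct a curve in only $2q$ unknowns that follows the path within a bounded factor. This curve is used only in the analysis.

Put $\Lambda=5n\beta$. For $Z\in P_T\mathbb SP_T$ positive definite on $T$, write

$$W=P_B+Z+\mu P_N,\qquad\hat X=W^{-1/2}XW^{-1/2},\qquad\hat S=W^{1/2}SW^{1/2}/\mu.$$

Let $\mathcal Z_\mu$ be the set of pairs $(Z,Z')\in(P_T\mathbb SP_T)^2$ that satisfy the following two conditions:

* on $T$ we have $(\mu/2n)I\preceq Z\preceq2nI$ and $Z'\succeq\mu Z^{-1}$;
* some $(X,S)\in\mathcal M$ has $X_{TT}=Z$, $S_{TT}=Z'$ and $\|\hat X\|^2+\|\hat S\|^2\le\Lambda^2$.

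The pair $(X,S)$ is not required to be semidefinite, so the second condition is a least-squares condition.

**Lemma 4.** *Let $\mu>0$ and $\epsilon\le\mu\le1$. Then $\mathcal Z_\mu$ is nonempty. For each of its elements, $Y=W^{-1/2}X(\mu)W^{-1/2}$ satisfies*

$$\operatorname{tr}Y+\operatorname{tr}Y^{-1}\le\Lambda_1:=5\Lambda^3.$$

**Proof.** Take $(X,S)=(X(\mu),S(\mu))$, $Z=X_{TT}$ and $Z'=S_{TT}$. The first condition follows from (3) and $(X^{-1})_{TT}\succeq(X_{TT})^{-1}$.

Put $a_{FH}=\langle X_{FH},S_{FH}\rangle$ for $F,H\in\{B,T,N\}$. The equation $XS=\mu I$ gives $\sum_Ha_{FH}=\mu\dim F$. Eliminating $a_{TB}$ and $a_{TN}$, we obtain

$$a_{TT}\le n\mu+a_{BB}+a_{NN}+2a_{BN}.$$

We have $\|X_{BN}\|^2\le\operatorname{tr}X_{BB}\operatorname{tr}X_{NN}$, and likewise for $S$. So the last three terms sum to at most the product of the two left sides in (9), and $a_{TT}\le(n+2n\beta)\mu$. Therefore

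$$\operatorname{tr}\hat X+\operatorname{tr}\hat S\le2n+\beta+n+(n+2n\beta)\le\Lambda,$$

which implies the second condition.

Now take any element of $\mathcal Z_\mu$, with its pair $(X,S)$. Then $\hat X_{TT}=I$ and $\hat S_{TT}\succeq I$. By (2),

$$\langle Y,\hat S\rangle+\langle\hat X,Y^{-1}\rangle=n+\langle\hat X,\hat S\rangle\le2\Lambda^2.$$

By (9), the traces of $Y$ and $Y^{-1}$ on $B\oplus N$ sum to at most $\Lambda$. Let $u$ be the sum of their traces on $T$. Splitting both inner products according to $T$ and $B\oplus N$ shows that the left side is at least $u-2\Lambda\sqrt{u\Lambda}-\Lambda^2$. Hence $u\le6\Lambda^2+4\Lambda^3$. The claim follows since $\Lambda\ge10$. □

The next lemma does not depend on the coefficients of the polynomial involved. This is why no condition number of the constraints appears in our bound.

**Lemma 5.** *Let $\phi$ be continuous on an open interval, with $|\phi|\le K$. Suppose $p(2^{-t},\phi(t))=0$ for a nonzero polynomial $p$ of degree at most $D$. Then there is a set $\Sigma$ of $O(D^2)$ reals, including the finite endpoints, such that*

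$$|\phi(t)-\phi(t')|\le cK2^{-d/D}$$

*whenever $[t,t']$ lies in the interval at distance at least $d>0$ from $\Sigma$. Here $c$ is an absolute constant.*

**Proof.** Remove from $p(\mu,w)$ repeated factors and factors free of $w$. Choose $w_0\in[2K,3K]$ and $w_1\in[4K,5K]$ with $p(\cdot,w_i)\not\equiv0$. Consider the nonzero complex roots $\mu$ of these two polynomials, and of the leading coefficient and the discriminant of $p$ in $w$. Let $\Sigma$ consist of the numbers $-\log|\mu|$ and the endpoints.

Let $(\sigma,\sigma')$ be a component of the interval with $\Sigma$ removed. On the strip $\sigma<\operatorname{Re}t<\sigma'$, the roots of $p(2^{-t},\cdot)$ are distinct holomorphic functions, and one of them extends $\phi$. Translation by $2\pi i/\ln2$ permutes the roots. Hence $\phi$ has period $i\omega$, where $\omega=2\pi\rho/\ln2$ for an integer $1\le\rho\le D$.

The function $(\phi-w_0)/(w_1-w_0)$ omits $0$ and $1$ on the strip, and has modulus at most $4$ at real points. Schottky's theorem says that a holomorphic function on a disc which omits $0$ and $1$, and has modulus at most $4$ at the center, is bounded by an absolute constant on the concentric disc of half the radius. Apply it to discs of radius $\omega$ with real centers and use periodicity. This gives $|\phi|\le c_0K$ for $\sigma+\omega\le\operatorname{Re}t\le\sigma'-\omega$.

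Expand $\phi(t)=\sum_{l\in\mathbb Z}a_l2^{lt/\rho}$. At distance at least $d\ge2\omega$ from $\Sigma$, Cauchy's estimate gives

$$|a_l2^{lt/\rho}|\le c_0K2^{-|l|(d-\omega)/\rho}.$$

Summing over $l\ne0$ proves the claim, since $\omega/\rho$ is an absolute constant. For $d<2\omega$ the claim follows from $|\phi|\le K$. □

We use quantifier elimination in the following form [4, Theorem 14.16]. Suppose a subset of $\mathbb R^f$ is defined using one block of $v\ge1$ quantified variables and $s$ real polynomials of degree at most $d$, where $s,d\ge2$. Then it has a quantifier-free description in which the number and the degrees of the polynomials are $(sd)^{O(vf)}$.

**Lemma 6.** *There are $D=n^{O(q+1)}$, $K=(n/\xi)^{O(1)}$, and a set $\Sigma$ of at most $D$ reals containing $0$ and (if finite) $J-1$, such that*

$$\|R(t)-R(t')\|\le K2^{-d/D}$$

*whenever $[t,t']\subset[0,J-1]$ is at distance at least $d>0$ from $\Sigma$.*

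**Proof.** *Step 1: a selection.* The pairs $(X_{TT},S_{TT})$ with $(X,S)\in\mathcal M$ form an affine set. The points of $\mathcal M$ over a given pair form a translate of a fixed subspace, and the translation can be taken affine in the pair. The minimum over this translate of

$$\|\hat X\|^2+\|\hat S\|^2=\operatorname{tr}(W^{-1}XW^{-1}X)+\operatorname{tr}(WSWS)/\mu^2$$

is a ratio of Gram determinants. It is thus a continuous rational function of $(\mu,Z,Z')$ of degree $n^{O(1)}$. Semidefiniteness is expressed by the signs of the coefficients of a characteristic polynomial. So each $\mathcal Z_\mu$ is compact, and the relation $\zeta\in\mathcal Z_\mu$ is described by $n^{O(1)}$ polynomials of degree $n^{O(1)}$ in $2q+1$ variables.

For fixed $\mu$, the function $a\mapsto\max_{\zeta\in\mathcal Z_\mu}\|\zeta-a\|^2$ is convex. It is differentiable almost everywhere, and the maximizer is unique wherever it is differentiable. By Fubini's theorem we can fix $a$ so that the maximizer $\zeta(\mu)$ is unique for almost all $\mu$. The exceptional set is semialgebraic, hence finite.

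*Step 2: algebraic functions of small degree.* For $\mu=2^{-t}$, let $g_t=\operatorname{chol}W$, with $W$ formed from $\zeta(\mu)$. Let $\Pi_t$ be the orthogonal projector onto the direction space of $\mathcal M(g_t,\mu)$. Let $z_t$ be the point of least norm in $\mathcal M(g_t,\mu)$, and put $Q_t=g_t^{-1}g_{t+1}$.

The matrix $Y_t=g_t^{-1}X(\mu)g_t^{-T}$ is orthogonally similar to the matrix $Y$ of Lemma 4. Since $G(t)=g_t\operatorname{chol}Y_t$,

$$R(t)=(\operatorname{chol}Y_t)^{-1}\,Q_t\,\operatorname{chol}Y_{t+1}.\tag{10}$$

By Lemma 4 and (6), all entries of $\Pi_t$, $z_t$ and $Q_t$ are bounded by $2n\Lambda_1$. Here we use the standard orthonormal basis of $\mathbb S\times\mathbb S$.

The frame $\operatorname{chol}W$ is a rational matrix times a diagonal matrix of square roots of ratios of minors of $W$. In the Gram matrix of a scaled basis these roots occur only squared. Hence each of the entries above has the form $\phi=r_1\sqrt{r_2}$, where $r_1,r_2$ are rational functions of $(\mu,\zeta(\mu),\zeta(\mu/2))$ of degree $n^{O(1)}$. The argument $\zeta(\mu/2)$ is needed only for $Q_t$, and is omitted for the other entries.

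Eliminating at most $4q+1$ existential variables describes the sets

$$\{(\mu,\|\zeta-a\|^2)\}\quad\text{and}\quad\{(\mu,\|\zeta-a\|^2,\|\zeta'-a\|^2,\phi(\mu,\zeta,\zeta'))\},$$

where $\zeta\in\mathcal Z_\mu$ and $\zeta'\in\mathcal Z_{\mu/2}$, by $n^{O(q+1)}$ polynomials of degree $n^{O(q+1)}$. Requiring the distances to be maximal and projecting to $(\mu,\phi)$ takes a bounded number of further eliminations in a bounded number of variables. So the same bounds hold for the resulting plane set.

This set is the graph of $\phi$, except over finitely many $\mu$. A cylindrical decomposition [4, Chapter 5] cuts the axis into $n^{O(q+1)}$ open intervals on each of which the set is the graph of a continuous root of one of the polynomials.

Apply Lemma 5 on each interval and to each of the $n^{O(1)}$ entries. Let $\Sigma_0$ be the union of the resulting sets, and put $\Sigma=\Sigma_0\cup(\Sigma_0-1)$. For $t,t'$ as in the statement, the differences

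$$\Pi_t-\Pi_{t'},\quad z_t-z_{t'},\quad\Pi_{t+1}-\Pi_{t'+1},\quad z_{t+1}-z_{t'+1},\quad Q_t-Q_{t'}$$

then have norm at most $(n/\xi)^{O(1)}2^{-d/D}$.

*Step 3: return to the true path.* The distance $\nu$ from $(Y_{t'},Y_{t'}^{-1})$ to $\mathcal M(g_t,2^{-t})$ satisfies

$$\nu\le\Lambda_1\|\Pi_t-\Pi_{t'}\|+\|z_t-z_{t'}\|.$$

Put $E=Y_{t'}-Y_t$ and $E'=Y_{t'}^{-1}-Y_t^{-1}=-Y_{t'}^{-1}EY_t^{-1}$. Apply (2) to the nearest point of that affine set and $(Y_t,Y_t^{-1})$. This gives

$$\|E\|^2/\Lambda_1^2\le-\langle E,E'\rangle\le\nu(1+\Lambda_1^2)\|E\|+\nu^2,$$

so $\|E\|\le3\Lambda_1^4\nu$. The same argument applies at $t+1$ and $t'+1$. Now (4) and (10) give the claimed bound, apart from the finitely many exceptional arguments. These are covered by continuity of $R$. □

**Theorem 7.** *Let $\mathcal M$ be a self-dual LCP and let $\epsilon=2^{-J}$ with $J$ finite. The algorithm reaches gap at most $n\epsilon$ using $O(\sqrt n\log(1/\epsilon))$ Newton systems. For every choice in (7), the number of iterations is at most*

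$$n^{O(q+1)}\big(\log(1/\xi)+\log\log(1/\epsilon)\big),$$

*and each iteration solves $O(\sqrt n+\log\log(1/\epsilon))$ Newton systems. All implied constants are absolute.*

**Proof.** The advances $\Delta$ sum to $J$, which gives the first and last claims.

Take $D,K,\Sigma$ from Lemma 6, with $K\ge2$, and put $D_1=12D\log(24n)$. Consider an iteration whose level $j$ is at distance $d\ge4D\log K$ from $\Sigma$. For $1\le\Delta\le d/D_1$, the interval $[j,j+\Delta]$ is at distance at least $d/2$ from $\Sigma$. For $i$ in this interval,

$$\|R(i)-R(j)\|\le K2^{-d/(2D)}\le2^{-d/(4D)}\le(24n)^{-3\Delta}\le\eta_\Delta.$$

By Lemma 3 all such trials are accepted. The cap in Step 2 of the algorithm does not exclude them, since $d\le\min\{j,J-j\}$. So the iteration advances by

$$\Delta\ge d/(2D_1).\tag{11}$$

Within one component of the complement of $\Sigma$, each such iteration multiplies the distance to the left end by at least $1+1/(2D_1)$, or the distance to the right end by at most $1-1/(2D_1)$. At its start both distances lie in $[1,J]$. Hence there are $O(DD_1\log J)$ such iterations in all.

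The remaining iterations start at distinct integers within $4D\log K$ of $\Sigma$. There are $O(D^2\log K)$ of these. □

Returning to the model (1), we obtain a convergence result for every instance.

**Corollary 8.** *Run the algorithm with $J=\infty$ on the model of any SDP. Let $k$ be the nullity of $X^*+S^*$ at any solution of the model. Then the gap converges to zero with Q-order at least $1+n^{-O(k^2+1)}$. If (SDP) and (SDD) have optimal solutions of equal value, the residuals and the complementarity gap of $(X,y,S)/\tau$ are $O(\theta)$. Otherwise $\tau$ converges to zero with at least the same Q-order.*

**Proof.** Use (7) with $\epsilon=0$ and with $\xi$ below all positive eigenvalues of $X^*+S^*$. Since $\Sigma$ is finite, eventually $d\ge j/2$, and (11) gives the order.

The central value $\tau(\mu)$ is positive, bounded and semialgebraic for $\mu\le1$. Hence it is $\Theta(\mu^a)$ for some $a\ge0$, and by Lemma 2(i) so are the iterates. If some solution has $\tau>0$, then (8) gives $a=0$, and (1) bounds the residuals. Conversely, if $a=0$, an accumulation point of the path is a solution with $\tau>0$. Theorem 1 completes the proof. □

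## 5 Exact feasibility

Let $\mathrm{FEAS}_k$ be the problem of deciding whether $\mathcal AX=b$, $X\succeq0$ has a solution, for integer data of the following form. A set of at most $k$ *border indices* is given. The constraints include $X_{il}=0$ whenever $i\ne l$ are non-border indices in the same block of order greater than two. There is no restriction on the number or the orders of the blocks, or on the other constraints.

Blocks of order at most two express all linear and second-order cone constraints. A bordered block expresses, for example, $Y\succeq\sum_ip_ip_i^T/x_i$ with $Y$ of order $k$, or a bound on the spectral norm of a matrix with $k$ rows. For $k\ge2$ the class includes the $3\times3$ semidefinite cone, which has no second-order cone representation [8].

**Theorem 9.** *For every fixed $k$, $\mathrm{FEAS}_k\in\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

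No Slater point or lower bound $\xi$ is assumed, and weakly infeasible instances are included. We use two known facts.

(F1) A decision procedure on binary inputs that uses polynomially many exact operations $+,-,\times,\div,\sqrt{\ }$ and comparisons, with rational constants, can be simulated in $\mathrm P^{\mathrm{PosSLP}}$ [2, 12].

(F2) Consider at most $v$ polynomial equations and weak inequalities of degree at most $v$ in at most $v$ variables, with integer coefficients bounded by $H_0\ge2$. The ball of radius $H_0^{2^{\mathrm{poly}(v)}}$ about the origin meets the solution set if it is nonempty, and contains it if it is bounded [5].

**Proof.** *Step 1: decisive points.* Form the model (1) with $C=0$. In this step $X$ and $S$ do not include $\tau$ and $\kappa$. Below, "poly" means polynomial in the input length.

By (F2) there is $H=2^{2^{\mathrm{poly}}}$ such that a feasible instance has a solution $\tilde X$ with $\operatorname{tr}\tilde X\le H-1$. Every feasible point of the model then satisfies

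$$\kappa=b^Ty+\theta=\langle\tilde X,\theta I-S\rangle+\theta\le H\theta.\tag{12}$$

Put $\tau_0=1/(2048n^2H)$. For an infeasible instance, the set

$$\{(X,u):X\succeq0,\ \operatorname{tr}X\le2n/\tau_0,\ u\|\mathcal AX-b\|^2=1\}$$

is bounded. By (F2), $\|\mathcal AX-b\|\ge2^{-2^{\mathrm{poly}}}$ for all $X\succeq0$ of trace at most $2n/\tau_0$. In the model, $\mathcal A(X/\tau)-b=-\bar b\theta/\tau$, and $\operatorname{tr}X\le2n$ when $\theta\le1$. So there is $\theta_0=2^{-2^{\mathrm{poly}}}$ such that $\theta\le\theta_0$ and $\tau\ge\tau_0$ together imply feasibility.

Call a feasible point of the model *decisive* if $0<\theta\le\theta_0$ and $\tau\kappa\ge\theta/(2048n^2)$. By (12) and the choice of $\theta_0$, at a decisive point the instance is feasible if and only if $\tau\ge\tau_0$. It remains to compute such a point from a short guess.

*Step 2: the guess.* Append $\tau$ and $\kappa$ again. Let $(X^\circ,S^\circ)$ be the central point at $\mu^\circ=\theta_0/8$. The constraints $X_{il}=0$ have zero entries in $b$ and $\bar b$, so $X^\circ$ satisfies them. By (3), the diagonal entries of $X^\circ$ and $S^\circ$ lie in $[\mu^\circ/2n,2n]$, and $X^\circ_{ii}S^\circ_{ii}\le n^2$.

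Let $\gamma$ be the largest power of two not exceeding $1/(128n^3)$. Let $\rho$ be the least power of two not below $4n^2/\gamma^2$, and put $\epsilon=\mu^\circ/\rho$. For a diagonal frame $F$, put

$$X^*=F^{-1}X^\circ F^{-1},\qquad S^*=FS^\circ F/\rho.$$

Then $X^*S^*=\epsilon I$ and $X^*_{ii}S^*_{ii}\le\gamma^2/4$.

Choose each $F_{ii}$ to be a power of two, so that $S^*_{ii}\in(\gamma/4,\gamma]$ when $i$ is the second index of a block of order two, and $X^*_{ii}\in(\gamma/4,\gamma]$ for every other $i$. The exponents have polynomially many bits, and they are the guess. All diagonal entries of $X^*$ and $S^*$ are now at most $\gamma$, so

$$X^*,S^*\succeq\frac{\epsilon}{n\gamma}I\succeq128n^2\epsilon I.\tag{13}$$

Put $\xi=\gamma/4$. In a block of order one, $X^*\ge\xi$. In a block of order two, $X^*$ and $S^*$ each have an eigenvalue at least $\xi$, and the eigenvectors are orthogonal because $\epsilon<\xi^2$. In a larger block, the non-border principal submatrix of $X^*$ is diagonal with entries at least $\xi$. By interlacing, the number of eigenvalues below $\xi$ in that block is at most its number of border indices. So we have projectors as in (7) with $\dim T\le k$.

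*Step 3: a second self-dual LCP.* Write $\mathbf e=(I,I)$ and $[(X,S),(X',S')]=\langle X,S'\rangle+\langle X',S\rangle$. Let $\mathcal L$ be the direction space of $\mathcal M(F,\rho)$, and put $r=\mathbf e-(F^{-2},F^2/\rho)$. Append one more pair of scalar blocks $(\lambda,\sigma)$, and define $\mathcal M'$ by

$$(X,S)=\mathbf e+d+(\lambda-1)r,\qquad\sigma=1-[r,d]-\tfrac12(\lambda-1)[r,r],\qquad d\in\mathcal L.$$

Direct expansion verifies (2), so $\mathcal M'$ is a self-dual LCP of order $n+1$. It contains $(X^*,S^*)$ with $\lambda=0$. By (2), the corresponding value of $\sigma$ is

$$\sigma^*=1+n+n\epsilon-\operatorname{tr}(X^*+S^*)\ge1.$$

Thus (7) holds for $\mathcal M'$ with $q\le k(k+1)/2$ and $1/\xi=O(n^3)$. By Theorem 7, the algorithm reaches level $\epsilon$ in polynomially many operations. Let $(X',S',\lambda,\sigma)$ be its output.

Relation (8) for $\mathcal M'$ gives

$$\langle X(\epsilon),S^*\rangle+\langle X^*,S(\epsilon)\rangle+\lambda(\epsilon)\sigma^*\le4n\epsilon.$$

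With Lemma 2(i), this yields $X'\succeq X^*/(8n)$, $S'\succeq S^*/(8n)$ and $\lambda\le8n\epsilon\le1/2$. The pair

$$(X'',S'')=\frac{(X',S')-\lambda\mathbf e}{1-\lambda}$$

lies in $\mathcal M(F,\rho)$. By (13), $X''\succeq X^*/(16n)$ and $S''\succeq S^*/(16n)$. Also $\langle X'',S''\rangle\le4\langle X',S'\rangle\le8n\epsilon$. Undoing the scaling gives a feasible point of the model with $\theta\le8\mu^\circ=\theta_0$ and $\tau\kappa\ge\mu^\circ/(256n^2)$. This point is decisive.

*Step 4: verification.* The verifier builds $F$, $H$ and $\theta_0$ by repeated squaring and runs Step 3 with a polynomial clock. It rejects the guess unless it obtains a decisive point, and otherwise compares $\tau$ with $\tau_0$. Every guess that is not rejected gives the correct answer, and some guess is not rejected. By (F1), this proves both inclusions. □

Two limitations remain. The order in Corollary 8 is close to one, so the gap is guaranteed to be squared only once every $n^{O(k^2+1)}$ iterations. The bound in Theorem 7 is exponential in $q$, so our argument leaves the question of [20] open already for unboundedly many blocks of order three.
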